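# Least-Squares Momentum: Acceleration and Aliasing in Predictor-Corrector Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a regression line can replace the momentum step of Nesterov's Accelerated Gradient (NAG). The method, formulated by Nesky and Stout, fits a line to $m$ past iterates spaced $s$ iterations apart and takes each gradient step from a point on that line. If $m=2$ or $s\le4$, it attains the rate $O(1/T^2)$ on every smooth convex loss. For all but finitely many other pairs $(m,s)$, including all with $m\ge12$ and $s\ge5$, it fails to converge on some smooth strongly convex loss. This happens for every learning rate and every admissible schedule of prediction lengths. The positive result follows from a general theorem that extends Nesterov's rate to momentum rules of any depth under a frequency condition, with the sharp dependence on the rule.

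**Keywords:** Accelerated Gradient Methods · Multi-Step Momentum · Least Squares

## 1 Introduction

Momentum is a forecast. NAG draws a line through its last two iterates, follows that line a little further, and corrects the result with a gradient step. A line fitted to a longer history seems a more reliable forecast.

Predictor-Corrector Gradient Descent (PCGD), due to Nesky and Stout [10], is built on such fits. To compare it with NAG, they write down a version that predicts at every iteration and observe that two consecutive snapshots give NAG exactly. Their convergence theorem then treats a different scheme, which has three points and no regression. This leaves a natural question: does the regression scheme itself accelerate?

We show that the answer depends on the spacing of the snapshots, and that for long histories the largest safe spacing is four. The reason is aliasing. Snapshots taken $s$ iterations apart cannot distinguish a slow trend from an oscillation of period near $s$. That oscillation grows if the fit amplifies it while shifting its phase by about $2\pi/s$. For long histories, the fit has gain above one at a shift of $2\pi/5$, and gain tending to $3/\pi<1$ at a shift of $2\pi/4$. Our theorems show that this linear obstruction is the only one on the whole class of smooth convex losses.

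## 2 Related Work

Two-point momentum is well understood [1, 11], and our weights $t^2$ and damping $\alpha/t$ with $\alpha>3$ follow Su et al. [15]. Less is known about deeper memory. Liang et al. [6] allow many signed momentum coefficients and prove convergence, with local linear rates, under a smallness condition on them. Poon and Liang [13] fit predictors adaptively to the trajectory. Online nonlinear acceleration keeps Nesterov's rate by falling back on a NAG step when a test fails [14]. The three-point scheme of [10] has coefficients designed for its $O(1/T^2)$ bound. We know of no earlier $O(1/T^2)$ guarantee for regression momentum, or for the general class of rules in Theorem 1.

Our frequency condition is a passivity condition of the Popov and Zames–Falb type [17]. Such tools were brought to optimization by Lessard et al. [5] and remain in use [9], mostly for time-invariant methods. Fazlyab et al. [4] obtain sublinear rates from time-dependent matrix inequalities, which must be solved for each method. Here one time-independent scalar inequality suffices, and the constants are uniform in the depth.

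Extrapolation at the end of a run [8], or after each block of steps [7], has been shown to improve the $O(1/T)$ bounds of gradient descent without changing their order. Our subject is prediction at every iteration.

## 3 Methodology

Let $L$ be convex and $\beta$-smooth with a minimizer $\theta^*$, and put $R=\|\theta_0-\theta^*\|$. Fix a snapshot increment $s\ge1$ and a number of snapshots $m\ge2$, and let $p=ms$. The scheme of [10, Sect. 4] is

$$
z_t=\begin{cases}\theta_t&t<T_0,\\ \sum_{i=1}^m w_i(l_t)\,\theta_{t-p+is}&t\ge T_0,\end{cases}
\qquad \theta_{t+1}=z_t-\epsilon\nabla L(z_t).\tag{1}
$$

The weights evaluate the least-squares line at the prediction length $l$:

$$
w_i(l)=\frac1m\Big(1+\frac{hy_i}{\sigma^2}\Big),\quad y_i=i-\frac{m+1}2,\quad h=l-\frac{m+1}2,\quad\sigma^2=\frac{m^2-1}{12}.
$$

The warm-up in [10] is $T_0=p$, and we allow any $T_0\ge p$. Following the requirements of PCGD, we call a schedule $(l_t)$ *admissible* if it is nondecreasing and $l_t\ge m$.

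A polynomial $G(\zeta)=\sum G_j\zeta^j$ acts on sequences by $(Gx)_t=\sum G_jx_{t-j}$. Write $\|G\|_1=\sum|G_j|$. The prediction is then $z_{t-1}=(W_l\theta)_t$ with $l=l_{t-1}$, where

$$
W_l(\zeta)=\zeta V_l(\zeta^s),\qquad V_l(\xi)=\sum_i w_i(l)\xi^{m-i}.
$$

The length $l^*=m+1/s$ predicts exactly one iteration ahead. Define polynomials $D$ and $S$ by

$$
1-W_l=(1-\zeta)\big(D+s(l^*-l)S\big).
$$

With $v_t=\theta_t-\theta_{t-1}$ and $\delta_t=s(l^*-l_{t-1})$, scheme (1) becomes, for $t>T_0$,

$$
z_{t-1}=\theta_t-(Dv)_t-\delta_t(Sv)_t,\qquad \theta_t=z_{t-1}-\epsilon\nabla L(z_{t-1}).\tag{2}
$$

Here $(Sv)_t$ is the fitted slope per iteration.

More generally, a *momentum rule* of depth $p\ge2$ is any pair $(D,S)$ of real polynomials of degree at most $p$ with $D(0)=S(1)=1$ and $D(1)=S(0)=0$. It defines an explicit method (2), run after $T_0$ gradient steps. Its *mass* is $\mu=-D'(1)$. We call the rule *$K$-dissipative* if

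$$
\operatorname{Re}D(e^{i\omega})\ge K^{-1}\min\{p^2\omega^2,1\}\ \ (|\omega|\le\pi),\qquad p\|D\|_1\le K\mu,\qquad\|S\|_1\le K.\tag{3}
$$

NAG is the rule $D=1-\zeta$, $S=\zeta$, with mass one. For the regression rule, computing $-W_{l^*}''(1)/2$ gives

$$
\mu=\frac{(p-s+2)^2}{8}-\frac{p^2-s^2}{24}.
$$

This lies between $p^2/54$ and $p^2$ when $m\ge3$.

We also consider the *anchored rule* $(1-S,S)$, which adds the fitted slope to the newest iterate and discards the fitted intercept. Its mass is $(p-s+1)/2$. For $m=2$ the two rules coincide.

## 4 Comparison with Nesterov's Accelerated Gradient

Every dissipative rule attains the rate of NAG, slowed in proportion to its mass.

**Theorem 1.** *For all $K$ and $\alpha>3$ there are constants $C_0\ge\max\{\alpha,2K\}$ and $C$ with the following property. Take any $K$-dissipative rule and any $0<\epsilon\le1/\beta$. Let $\tau=\lceil C_0\mu\rceil$, $p\le T_0\le\tau$ and $\delta_t=\alpha\mu/(t-T_0+\tau)$. Then for $T>T_0$, method (2) satisfies*

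$$
L(\theta_T)-L(\theta^*)\le C\Big(\frac{\tau}{T_0-p+1}\Big)^2\frac{\mu R^2}{\epsilon T^2}.
$$

Since $\tau\ge2p$, the squared factor is at most $4$ when $T_0=\tau$. The remaining factor $\mu$ is necessary.

**Theorem 2.** *Fix a $K$-dissipative rule, $0<\epsilon\le1/\beta$, a warm-up $T_0\ge p$, and any $\delta_t\ge0$ tending to zero. Then*

$$
\liminf_{T\to\infty}\ T^2\sup_{L,\theta_0}\frac{\epsilon\,(L(\theta_T)-L(\theta^*))}{R^2}\ge\frac\mu{16}.
$$

The next theorem lets us apply both bounds to regression.

**Theorem 3.** *There is an absolute constant $K$ such that the regression rule is $K$-dissipative whenever $m=2$ or $s\le4$, and the anchored rule is $K$-dissipative for all $m$ and $s$.*

The damping in Theorem 1 decreases and lies in $(0,1]$, so it corresponds to an admissible schedule.

**Corollary 1.** *Let $\epsilon=1/\beta$. If $m=2$ or $s\le4$, then scheme (1) with $T_0=p$ has an admissible schedule with rate $O(1/T^2)$. With $T_0=\tau$, the worst-case error for large $T$ is, up to absolute constants,*

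- *$\beta R^2p^2/T^2$ for the regression rule with $m\ge3$ and $s\le4$;*
- *$\beta R^2p/T^2$ for the anchored rule with any $m$ and $s$.*

Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B.

## 5 Divergence Results

We say that scheme (1) *fails* if the following holds for every $T_0\ge p$ and every admissible schedule. There are a $\beta$-smooth strongly convex loss on $\mathbb R^2$ and an initial point for which $L(\theta_t)\not\to L(\theta^*)$. If the schedule is bounded, they can be chosen so that $\limsup\|\theta_t\|^{1/t}>1$.

### 5.1 Sparse Snapshots

**Theorem 4.** *Scheme (1) fails for every $\epsilon>0$ in each of these cases:*

1. *$m\ge12$ and $s\ge5$;*
2. *$m\ge10$ and $s\ge6$;*
3. *$m\ge3$ and $s$ is sufficiently large in terms of $m$.*

**Corollary 2.** *Let $m\ge12$ and $0<\epsilon\le1/\beta$. Some admissible schedule gives $L(\theta_t)\to L(\theta^*)$ on all $\beta$-smooth convex losses with a minimizer if and only if $s\le4$. In that case some admissible schedule gives the rate $O(1/T^2)$.*

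The experiments in [10] use $m=10$ and $s=15$, but predict only once per window. Theorem 4 says nothing against that periodic method. It shows that the same window is unsafe for prediction at every iteration.

### 5.2 Higher-Degree Fits

PCGD permits other fit functions. For polynomial fits over long histories, lines are the limit.

**Theorem 5.** *Replace the line in (1) by a least-squares polynomial of degree $d\ge2$, and let $\epsilon=1/\beta$. There is $m_0(d)$ such that the scheme fails for all $m\ge m_0(d)$ and all $s\ge1$.*

Both theorems are proved in Appendix C.

## 6 Conclusion

A regression line can replace Nesterov's two-point extrapolation without losing the rate $O(1/T^2)$, provided the snapshots are at most four iterations apart. It costs a factor of order $p^2$. Keeping the fitted slope and discarding the fitted intercept removes the restriction on spacing and lowers the cost to order $p$.

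Finitely many pairs, all with $3\le m\le11$ and $s\ge5$, are not decided here. We have also assumed exact gradients, so the possible benefit of a long history under noise remains open.

## Appendix A: Dissipative Rules

Inner products and norms of whole sequences are those of $\ell^2(\mathbb Z)$. Put $Q=D/(1-\zeta)$, so that $Q(1)=\mu$ and $\|Q\|_1\le K\mu$. By (3) and Parseval's identity, $P(x):=\langle Dx,x\rangle\ge0$.

**Lemma 1.** *Let $x$ be finitely supported and zero after time $T$.*

*(a) If $\deg G\le p$, then $\|Gx-G(1)x\|\le2\|G\|_1\sqrt{KP(x)}$. The same holds for the adjoint of $G$.*

*(b) $\|(Qx)_T\|^2\le2\mu P(x)$.*

*Proof.* Part (a) follows from (3) and $|G(e^{i\omega})-G(1)|\le2\|G\|_1\min\{p|\omega|,1\}$.

For (b), take a vector $\xi$ and $0<r<1$. Let $x'_t=r^{T-t}\xi$ for $t\le T$, and $x'_t=0$ afterwards. Then $(Dx')_t=D(r)x'_t$ for $t\le T$. Letting $r\uparrow1$ in $P(x+x')\ge0$ gives

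$$
P(x)+\langle(Qx)_T,\xi\rangle+\tfrac\mu2\|\xi\|^2\ge0.
$$

Minimize over $\xi$. ∎

### Proof of Theorem 1

Constants depend only on $K$ and $\alpha$. Assume $\theta^*=0$, and let

$$
f=\epsilon(L-L(0)),\qquad g_t=\nabla f(z_{t-1}),\qquad F_t=f(z_{t-1})-\tfrac12\|g_t\|^2.
$$

Since $f$ is convex and $1$-smooth, $0\le f(\theta_t)\le F_t$. We also have the standard inequality [16]

$$
f(z')\ge f(z)+\langle\nabla f(z),z'-z\rangle+\tfrac12\|\nabla f(z')-\nabla f(z)\|^2.
$$

It gives

$$
F_t-F_{t-1}\le\langle g_t,v_t\rangle,\qquad F_t\le\langle g_t,\theta_t\rangle.\tag{4}
$$

Shift time so that the warm-up ends at $\tau$ and $\delta_t=\alpha\mu/t$. Fix $T>\tau$, and replace $v$ by zero outside $I=(\tau-p,T]$. Define

$$
x_t=tv_t,\qquad E=\zeta D'+\alpha\mu S,\qquad e=E(1)=(\alpha-1)\mu,\qquad b=\frac{\alpha+1}2.
$$

Then $\|E\|_1=O(\mu)$ and $2<b<\alpha-1$. For $\tau<t\le T$, equation (2) reads $(Dx+Ev)_t=-tg_t$.

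If $C_0$ is large, then $bt\ge2t+1$ for $t>\tau$. Multiply the inequalities (4) by $t^2$ and $bt$ respectively, and sum:

$$
(T+1)^2F_T-(\tau+1)^2F_\tau\le-\sum_{t=\tau+1}^T\langle(Dx+Ev)_t,\,x_t+b\theta_t\rangle.\tag{5}
$$

Let $J$ be the sum in (5) extended to all $t\in I$, and let $\bar v=\max_{\tau-p<t\le\tau}\|v_t\|$. During the warm-up $\|\theta_t\|\le R$. By (3), the $p$ added terms therefore total $O(\mu(\tau^2\bar v^2+R^2))$.

We claim that $J\ge-beR^2/2$. Define nonnegative numbers $A,B,H$ by

$$
A^2=P(x),\qquad B^2=\mu\|\theta_T\|^2,\qquad H^2=\mu\langle x,v\rangle.
$$

Since $t\ge\tau/2$ on $I$, we have $\mu\|v\|\le\sqrt{2\mu/\tau}\,H$. The sum $J$ has four parts, of which the first is $\langle Dx,x\rangle=A^2$. For the second, Lemma 1(a) gives

$$
\langle Ev,x\rangle=(\alpha-1)H^2+O(\mu\|v\|A).
$$

For the third, summation by parts and Lemma 1 give

$$
\sum_I\langle(Dx)_t,\theta_t\rangle=\langle(Qx)_T,\theta_T\rangle-\langle\zeta Qx,v\rangle\ge-\sqrt2AB-H^2-O(\mu\|v\|A).
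$$

For the fourth, write $E=e-(1-\zeta)U$, where $\deg U<p$ and $|U_j|\le\|E\|_1$. Then

$$
\begin{aligned}
\sum_I\langle(Ev)_t,\theta_t\rangle&=e\sum_I\langle v_t,\theta_t\rangle-\langle(Uv)_T,\theta_T\rangle+\langle\zeta Uv,v\rangle\\
&\ge\tfrac e2(\|\theta_T\|^2-R^2)-O\big(\mu\sqrt p\,\|v\|\|\theta_T\|+\mu p\|v\|^2\big).
\end{aligned}
$$

Adding these and using $p\le K\mu$, we find

$$
J+\tfrac{be}2R^2\ge A^2-\sqrt2\,bAB+\tfrac{b(\alpha-1)}2B^2+(\alpha-1-b)H^2-O\big(\sqrt{\mu/\tau}\big)(A^2+B^2+H^2).
$$

The main quadratic form is positive definite because $b<\alpha-1$. For large $C_0$ it absorbs the error, which proves the claim. Hence

$$
(T+1)^2F_T\le(\tau+1)^2F_\tau+O\big(\mu(\tau^2\bar v^2+R^2)\big).
$$

After $j\ge1$ gradient steps, the standard bounds are $f\le R^2/(2j)$ and $\|\nabla f\|=O(R/j)$. Initially $\|\nabla f\|\le R$. Thus $F_\tau\le R^2/T_0$ and $\bar v=O(R/(T_0-p+1))$. Since $\tau=O(\mu)$ and the shifted time is at least the original time, the theorem follows. ∎

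### Proof of Theorem 2

We use a Huber function, as in [2]. First run the method from $0$ on $\epsilon L(\theta)=-\theta$, so that $(Dv)_t+\delta_t(Sv)_t=1$ for $t>T_0$. Constants may now depend on the rule, the schedule and $\epsilon\beta$.

Let $P_T=\sum_{t\le T}(Dv)_tv_t$. We have $v_t(Sv)_t\ge-\frac14(Sv-v)_t^2$. Lemma 1(a), applied to $v$ truncated at $T$, gives $\sum_{t\le T}(Sv-v)_t^2=O(P_T)$. Multiply the recurrence by $v_t$ and sum. Since $\delta_t\to0$, we obtain $P_T\le2\theta_T+O(1)$.

Now sum $\mu v=Qv+(\mu-Q)v$ up to time $T$. Lemma 1 gives

$$
\mu|\theta_T|\le\sum_{t\le T}\sqrt{2\mu P_t}+O\big(\sqrt{TP_T}\big).
$$

It follows that $\max_{t\le T}|\theta_t|\le H_T$ for some $H_T=(4+o(1))T^2/\mu$.

Let $\epsilon L$ have derivative $\max\{-1,\epsilon\beta(\theta-2H_T)\}$. The query points $z_{t-1}=\theta_t-1$, $t\le T$, lie in its affine region when $T$ is large, so the trajectory is unchanged. We have $R=2H_T$ and $\epsilon(L(\theta_T)-L(\theta^*))\ge H_T-O(1)$, which gives the bound. ∎

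## Appendix B: Proof of Theorem 3

Put $N=p-s$. By conjugation it suffices to check (3) for $0\le\omega\le\pi$.

### B.1 The Anchored Rule

Pair the snapshots with centered indices $\pm y$. This expresses $Sv$ as a mixture, with weights $2y^2/(m\sigma^2)$, of averages of $2ys$ consecutive velocities. Thus $S$ is a probability distribution on the lags $1,\dots,N$ with mean $\mu=(N+1)/2$. The two norm conditions in (3) follow.

For $\omega\le\pi/N$,

$$
\operatorname{Re}D=\sum S_j(1-\cos j\omega)\ge2\mu^2\omega^2/\pi^2.
$$

Now let $\pi/N\le\omega\le\pi$. Blocks of length $n\ge N/2$ carry at least half the weight. If $n\ge2$, such a block has gain $|\sin(n\omega/2)|/(n\sin(\omega/2))$, which is bounded away from one because $n\omega\ge\pi/2$. Such a block has $n=1$ only when $D=1-\zeta$, where (3) is immediate. This settles the anchored rule and the case $m=2$.

### B.2 The Regression Rule at Low Frequencies

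From now on $m\ge3$, $s\le4$ and $l=l^*$. Since $\sum|w_i|\le1+h/\sigma\le4$, we have $\|D\|_1\le5p$. The norm conditions follow from $\mu\ge p^2/54$.

The lags $\ell_i=1+(m-i)s$ satisfy $\sum w_i\ell_i=0$. Expanding $Q=(1-W_{l^*})/(1-\zeta)^2$ gives $Q_j=q(j+1)$, where

$$
q(r)=-\sum_iw_i(\ell_i-r)_+ .
$$

The weights decrease with the lag. So $q\ge0$ from the last positively weighted lag onward, and $q$ is concave up to that lag, with $q(0)=0$. Hence all $Q_j\ge0$. For $\omega\le\pi/N$ we get

$$
\operatorname{Re}D(e^{i\omega})=2\sin\tfrac\omega2\sum_{j<N}Q_j\sin\big((j+\tfrac12)\omega\big)\ge2\mu\sin^2\tfrac\omega2,\tag{6}
$$

as required. It remains to bound $\operatorname{Re}D$ below by a positive absolute constant at all other frequencies.

### B.3 The Frequency Response

For $0<x\le\pi/2$ define

$$
\varphi=2x,\quad u=mx,\quad\rho=m\sin x,\quad k=\frac1{m\tan x}\le\frac1u,\quad\kappa=\frac{6hm}{m^2-1}.
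$$

Let $y$ be uniform on $\{y_i\}$. For any $l$, summing the geometric series and differentiating gives

$$
V_l(e^{-i\varphi})=e^{-i(u-x)}(a+ib),\quad a=\mathbb E\cos y\varphi=\frac{\sin u}\rho,\quad b=-\frac h{\sigma^2}\frac{da}{d\varphi}=\frac{\kappa(k\sin u-\cos u)}\rho.\tag{7}
$$

At $l=l^*$ we have $1<\kappa\le3m/(m-1)$. Moreover $\kappa\le27/8$ for $s=2$, and $\kappa\le3$ for $s\ge3$. Put

$$
M=\kappa k\sin u-(\kappa-1)\cos u,\qquad X=M\sin u,\qquad Y=1-M\cos u,
$$

so that $\rho V_l=e^{ix}(X-iY)$. Define

$$
\Psi(\vartheta)=\rho\sin\vartheta+X\sin(\vartheta-x)+Y\cos(\vartheta-x).
$$

If $\zeta^s=1\ne\zeta$, then $D(\zeta)=1$. Up to conjugation, every point of the circle with $\zeta^s\neq1$ is $e^{-2i\vartheta_j}$, where $\vartheta_j=(x+\pi j)/s$ and $0\le j<s$. From $D=(1-\zeta V_l)/(1-\zeta)$ we obtain

$$
2\rho\sin\vartheta_j\,\operatorname{Re}D(e^{-2i\vartheta_j})=\Psi(\vartheta_j).\tag{8}
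$$

We will prove

$$
\Psi(\vartheta_j)\ge0.01\rho\sin\vartheta_j\tag{9}
$$

for $j=0$ when $(m-1)x\ge\pi/2$, and for $j=s-1\ge1$ always.

This suffices. The remaining range for $j=0$ is covered by (6), so $\Psi(\vartheta_0)\ge0$ always. Since $\Psi$ is a sinusoid,

$$
\sin\tfrac\pi s\,\Psi(\vartheta_j)=\sin\tfrac{\pi(j+1)}s\,\Psi(\vartheta_0)+\sin\tfrac{\pi j}s\,\Psi(\vartheta_{s-1}).
$$

Thus $\Psi(\vartheta_j)\ge\Psi(\vartheta_{s-1})\ge0.01\rho\sin(\pi/8)$ for $1\le j<s$, and (8) gives $\operatorname{Re}D\ge0.001$.

### B.4 Proof of (9) for $j=0$

Let $\gamma=(1-1/s)x$, $g=\tan\gamma$ and $A=0.99\rho\sin(x/s)/\cos\gamma$. After division by $\cos\gamma$, inequality (9) asks that

$$
(A+1-\kappa kg)\sin^2u+(A+\kappa)\cos^2u+\big((\kappa-1)g-\kappa k\big)\sin u\cos u\ge0.
$$

We have $\kappa kg\le\kappa(1-1/s)/m\le9/(4m)$. So the diagonal coefficients are positive, and four times their product is at least $\kappa(4A+4-9/m)$. The squared cross coefficient is at most $\kappa^2k^2+(\kappa-1)^2g^2$. The following two estimates therefore make the form nonnegative.

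First, $x\ge\pi/(2(m-1))$ gives

$$
\kappa k^2\le\frac{12(m-1)}{\pi^2m}\le4-\frac9m.
$$

Second, $(\kappa-1)^2g^2\le4\kappa A$. This is trivial for $s=1$. Otherwise $\rho\ge3\sin\gamma$ and $3\sin(x/s)\ge\sin\gamma$, so $4A\ge3.96g^2\cos\gamma$. For $s=2$ we have $(\kappa-1)^2/\kappa<1.7<3.96\cos(\pi/4)$. For $s=3,4$ we have $(\kappa-1)^2/\kappa\le4/3<3.96\cos(3\pi/8)$.

### B.5 Proof of (9) for $j=s-1\ge1$

Now let $\nu=(\pi-x)/s$ and $\gamma=\nu+x\in[\pi/4,3\pi/4]$. We must show

$$
\Phi:=0.99\rho\sin\nu+X\sin\gamma-Y\cos\gamma\ge0.
$$

Note that $\cot\nu\le\tan(\frac\pi4+\frac x4)\le1+4\tan\frac x4\le1+\tan x$. Together with $\gamma\le\nu+\pi/2$, this gives

$$
-\sin\nu\le\cos\gamma\le\sin\nu\cos x.\tag{10}
$$

Also $M\ge0$ and $X\ge0$ for $u\le\pi$. For $u<\pi/2$ this uses $\tan mx\ge m\tan x$.

*Case 1: $u\le\pi/2$.* Here $Y=\sin^2u-\kappa\cos u\,(k\sin u-\cos u)$, and

$$
0\le\cos u\,(k\sin u-\cos u)\le\cos u\,(1-\cos u)\le\tfrac12\sin^2u.
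$$

So $|Y|\le\sin^2u$. If $u\le\pi/3$, then $\sin^2u\le0.87\rho$. Otherwise $\rho\ge3\sin(\pi/9)>1.02$. Either way $|Y|\le0.99\rho$, and (10) gives $\Phi\ge0$.

*Case 2: $u\ge\pi/2$ and $\cos\gamma\le0$.* We have $Y=\sin^2u+\kappa\cos^2u-\kappa k\sin u\cos u\ge0$, because $\kappa k^2<4$. This settles $u\le\pi$.

For $u>\pi$ we have $\rho\ge3\sin(\pi/3)$ and $X\ge-(\kappa-1)/2$. It suffices to check that $0.99\rho\sin\nu\ge(\kappa-1)/2$. The left side exceeds $1.8$ for $s=2$ and $1.2$ for $s=3$. For $s=4$, the condition $\cos\gamma\le0$ means $x\ge\pi/3$. Then $\rho\sin\nu\ge3\sin x\sin\frac{\pi-x}4>1.14$, by log-concavity and the values at $\pi/3$ and $\pi/2$.

In the two remaining cases $\cos\gamma>0$, so $s\in\{3,4\}$, $\kappa\le3$ and $x<\pi/3$.

*Case 3: $\pi/2\le u\le\pi$ and $\cos\gamma>0$.* By (10) and $\tan\gamma\ge1$,

$$
\Phi/\cos\gamma\ge0.99u+X-Y=0.99u-1+M(\sin u+\cos u).
$$

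This is positive for $u\le3\pi/4$. Otherwise put $r=\pi-u\in[0,\pi/4]$. Then $M\le\frac43\sin r+2\cos r$ and $\sin r\ge0.9r$. The right side is therefore at least

$$
0.99\pi-3-r+\tfrac{10}3\sin^2r\ge0.11-r+2.7r^2>0.
$$

*Case 4: $u\ge\pi$ and $\cos\gamma>0$.* Write $\Phi=0.99\rho\sin\nu-\cos\gamma+M\cos(u-\gamma)$. Minimizing the last term as a quadratic form in $(\sin u,\cos u)$ gives

$$
2\Phi\ge1.98\rho\sin\nu-(\kappa+1)\cos\gamma-\kappa\Big(\sqrt{k^2+(1-1/\kappa)^2}-k\sin\gamma\Big).
$$

The last subtracted term increases with $\kappa$. Since $k\le1/\pi$, it is at most $\sqrt{9k^2+4}-3k/\sqrt2\le2-1.4k$. Using $k=\cos x/\rho$, we get

$$
2\Phi\ge1.98\rho\sin\nu-4\cos\gamma+1.4\cos x/\rho-2.
$$

This expression increases in $\rho\ge2$, and $\rho\ge\pi\sin x/x>2$. It is smallest for $s=4$. In that case concavity on $[0,\pi/3]$ gives

$$
\sin\nu\ge0.707-0.198x,\qquad\cos\gamma\le0.7072-0.53x.
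$$

With $\sin x/x\ge1-x^2/6$ and $x\cot x\ge1-x^2/2$, we conclude that

$$
\begin{aligned}
2\Phi&\ge6.22(0.707-0.198x)(1-\tfrac{x^2}6)-4(0.7072-0.53x)+0.445(1-\tfrac{x^2}2)-2\\
&\ge x(0.88-0.96x+0.2x^2)\ge0
\end{aligned}
$$

on $[0,\pi/3]$. This proves (9) and Theorem 3. ∎

## Appendix C: Divergence

We use two known facts about a scalar linear recurrence with convergent coefficients whose oldest term has a coefficient that never vanishes. Let $\lambda_i$ be the characteristic roots of the limiting recurrence.

- For each $i$, some solution has $\limsup|x_t|^{1/t}=|\lambda_i|$ (Perron's second theorem [3, Ch. 8]).
- Every solution that is not eventually zero has $\limsup|x_t|^{1/t}=|\lambda_i|$ for some $i$ [12].

An unstable root is not enough by itself, because the warm-up might not excite it. The next lemma deals with this.

**Lemma 2.** *Consider a polynomial fit of degree $1\le d\le m-2$ and an admissible schedule with limit $l$. Suppose that $l=\infty$, or that $W_l$ takes a real value $r>1$ in the open unit disc with $1-1/r<\epsilon\beta$. Then on some $\beta$-smooth strongly convex loss on $\mathbb R^2$, the iterates from some initial point do not converge to the minimizer. If $l<\infty$, they satisfy $\limsup\|\theta_t\|^{1/t}>1$.*

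*Proof.* Let $\pi_j$ be the orthonormal polynomials on $\{1,\dots,m\}$, so that $w_i(l)=\sum_{j\le d}\pi_j(i)\pi_j(l)$. Their zeros lie in $(1,m)$, so $w_m(l_t)>0$. The polynomial $w_1$ is the orthogonal polynomial of degree $d$ for the weights $i-1$ on $\{2,\dots,m\}$. Its zeros lie in $(2,m)$, so $w_1(l_t)\ne0$.

On the loss $\lambda\theta^2/2$, with $q=1-\epsilon\lambda$, the scheme is the linear recurrence $\theta_{t+1}=qz_t$. Start it at $\theta_0=1$. Then $z_t$ is a polynomial in $q$ of degree exactly $t$. So the $z_t$ are distinct and nonzero for all but countably many $q$.

Choose such a $q\in(0,1)$ with $\lambda<\beta$. If $l<\infty$, also require that $W_l$ takes the value $1/q$ inside the disc but not on the circle. This is possible because $W_l$ is an open map and takes only finitely many real values on the circle.

If $l<\infty$, the limiting recurrence has a root of modulus above one and none of modulus one. So some real solution grows exponentially, and the actual trajectory either grows exponentially or tends to zero. If $l=\infty$, the companion matrices have determinants of modulus $|qw_1(l_t)|\to\infty$, so some solution is unbounded. In both cases the loss $\lambda\|\theta\|^2/2$ proves the lemma, unless $z_t\to0$.

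Suppose that $z_t\to0$. Then $z_0,\dots,z_{T_0-1}$ are isolated among the $z_t$. There is thus a smooth, compactly supported $\chi$ with $\chi'(z_t)=0$ for all $t$, with $\chi(z_t)=0$ for $t\ge T_0$, and with any prescribed values at the earlier $z_t$. Let $\psi$ be smooth and compactly supported, with $\psi(y)=y$ on $[-1,1]$. For small $\eta>0$, the loss

$$
L(x,y)=\tfrac\lambda2(x^2+y^2)+\eta\chi(x)\psi(y)
$$

is $\beta$-smooth and strongly convex.

Start at $(1,0)$. The first coordinate follows the old trajectory. For small $\eta$, the second obeys $y_{t+1}=qy_t-\epsilon\eta\chi(z_t)$ during the warm-up, and the unperturbed recurrence afterwards. The values of $\chi$ let us make $(y_1,\dots,y_{T_0})$ equal to $\eta$ times any fixed vector. Choose the initial data of the growing solution. ∎

If $l^*<l<\infty$, then $W_l(1)=1$ and $W_l'(1)=s(l^*-l)<0$. So Lemma 2 applies at real $\zeta$ just below one. It remains to treat $m\le l\le l^*$.

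### Proof of Theorem 4

*Step 1: one crossing suffices.* Put $\zeta=e^{-i\varphi/s}$ and $h^*=l^*-(m+1)/2\ge h$. As in (7), for all real $\varphi$ we have $W_l=e^{-ih^*\varphi}(a+ib)$, where $a=\mathbb E\cos y\varphi$ and $b=-ha'/\sigma^2$. For an independent copy $y'$ of $y$,

$$
a'^2-aa''=\tfrac12\mathbb E\big[(y-y')^2\cos((y+y')\varphi)\big]\le\sigma^2.
$$

Hence, wherever $|W_l|>1$,

$$
\frac d{d\varphi}\arg W_l=-h^*+\frac{h(a'^2-aa'')}{\sigma^2|W_l|^2}<0.
$$

So the image of the circle always crosses the ray $(1,\infty)$ in the same direction. Suppose that it crosses at $r_0>1$. By the argument principle, $W_l$ then takes all but finitely many values of $(1,r_0)$ inside the disc. Lemma 2 therefore applies for every $\epsilon>0$.

*Step 2: reduction to two inequalities.* Take $\zeta=e^{2i(\pi-x)/s}$, so that $\zeta^s=e^{-2ix}$. For $0<u<\pi$, formula (7) gives a continuous argument of $W_l$:

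$$
\Theta(u)=\arctan\big(\kappa(k-\cot u)\big)-\Big(u-x-\frac{2(\pi-x)}s\Big).
$$

We have $\Theta(0+)=2\pi/s>0$. It suffices to find $u_1<\pi$ with $\Theta(u_1)<0$ and $|V_l|>1$ on $(0,u_1]$. In all our cases $3m/(m+1)\le\kappa\le3$.

*Step 3: $|V_l|>1$ for $0<u\le\pi/2$.* Here $\varphi\le\pi/m$. We have $a^2=\mathbb E\cos((y-y')\varphi)\ge1-\sigma^2\varphi^2$. Since $\mathbb Ey^4=\sigma^2(3m^2-7)/20$, we also have

$$
b\ge h\varphi\Big(1-\frac{(3m^2-7)\pi^2}{120m^2}\Big).
$$

The square of the bracket exceeds $0.6678>2/3$ for $m=3$, and $0.567>5/9$ for $m\ge4$. It therefore exceeds $(m+1)/(3(m-1))\ge\sigma^2/h^2$. So $b>\sigma\varphi$ and $a^2+b^2>1$.

*Step 4: the choice of $u_1$.* For part 3 take $u_1=\pi/2$. As $s\to\infty$, uniformly in $l\in[m,l^*]$,

$$
\Theta(u_1)\to\arctan\Big(\frac{3\cot x}{m+1}\Big)-\Big(\frac\pi2-x\Big)<0.
$$

For parts 1 and 2 use the following values.

| Range | $u_1$ | $\kappa_0$ | $c$ | $\arctan(3/u_1-3\cot u_1)$ | $u_1-x-2(\pi-x)/s$ |
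|---|---|---|---|---|---|
| $m\ge12,\ s\ge5$ | $2.9$ | $36/13$ | $0.98$ | $<1.496$ | $>1.498$ |
| $m\ge10,\ s\ge6$ | $2.7$ | $30/11$ | $0.97$ | $<1.44$ | $>1.47$ |

The last column, with $x=u_1/m$, is smallest at the smallest $m$ and $s$. The last two columns give $\Theta(u_1)<0$.

On $[\pi/2,u_1]$ we have $\kappa\ge\kappa_0$, $x\cot x\ge c$ and $\rho\le u$. Hence $b\ge G(u)/u$, where $G(u)=\kappa_0(c\sin u/u-\cos u)$. This function is concave there, since

$$
G''(u)/\kappa_0=-c\,\frac{\sin u}u\Big(1-\frac2{u^2}\Big)+\Big(1-\frac{2c}{u^2}\Big)\cos u\le0.
$$

In both rows $G(\pi/2)>1.68$, and $G(u_1)$ exceeds $2.91$ and $2.88$ respectively. So $G(u)>u$ on the whole interval, and $|V_l|\ge b>1$. ∎

### Proof of Theorem 5

For complex $z$, the number $e^{z/p}W_l(e^{-z/p})$ is the value at $l/m$ of the least-squares fit to $x\mapsto e^{z(x-1)}$ on the grid $\{i/m\}$. As $m\to\infty$, the normal equations converge to those on $[0,1]$. So $W_l(e^{-z/p})$ converges to an entire function $\mathcal W(z)$. The convergence is uniform for bounded $z$, for all $s$, and for $l\in[m,m+1]$.

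The fit reproduces polynomials of degree $d$, and $\mathcal W(z)\to0$ as $z\to+\infty$. Hence $\mathcal W-1$ has a zero of finite order $j\ge d+1\ge3$ at the origin.

The function $\mathcal W-1$ is then real and positive along $j$ curves that leave the origin at equal angles. At least one of them enters the half-plane $\operatorname{Re}z>0$. So $\mathcal W$ takes a real value $r>1$ in that half-plane. By Hurwitz's theorem, $W_l$ takes the value $r$ in the open unit disc for all large $m$. Since $\epsilon\beta=1$, Lemma 2 applies. ∎
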